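# Multi-objective discounted dynamic programming with linearly many Bellman equations

Claude

*Autonomous unpublished manuscript*

**An analysis of Cross Neighbour Search for Markov Decision Processes with random costs, fixed discount factor and bounded action sets**

**Abstract** The Neighbour Search algorithm of Dorini and Savić builds the Pareto set of a discounted Markov Decision Process (MDP) with $N$ objectives and a positive initial distribution. A new vertex is obtained either by Direct Neighbour Search (DNS), which solves a Bellman equation, or by Cross Neighbour Search (CNS), which needs two known neighbours but never reads the transition probabilities. Their experiments suggested that CNS does nearly all the work, and that the number of DNS steps does not grow with $N$. We prove statements of both kinds for arbitrary transition probabilities and random costs, when DNS is always applied to the available edge nearest to the equal weights.

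Fix the discount factor and the maximum number of actions per state. For bounded costs perturbed by Gaussian noise of fixed size, and for each fixed $N$, the expected number of DNS steps is $O(n)$, where $n$ is the number of states. If the objectives are independent copies of a centred Gaussian array, with bounded variances and covariance matrix bounded below, the expected number is at most $Cn$ with $C$ independent of $N$. In both models, if every state has at least two actions, order $n$ DNS steps are necessary, while the expected number of Pareto vertices is $\Omega(n^j)$ for every fixed $j\le N-1$. Our constant $C$ is exponential in a power of the effective horizon. We show that no order of exploration achieves a bound polynomial in the horizon, $N$ and the size of the MDP.

**Keywords** Multi-objective optimization · Markov Decision Process (MDP) · Dynamic Programming · Smoothed analysis · Bootstrap percolation

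## 1 Introduction

The operator of a reservoir or a communication network acts repeatedly, under uncertainty, and is judged by several criteria at once. A standard model for this situation is an MDP in which a policy $\pi$ has a vector $V(\pi)\in\mathbb R^N$ of discounted costs. The problem

$$V_1(\pi),\dots,V_N(\pi)\to\min_\pi \tag{1}$$

is solved by describing the Pareto set, which consists of the non-dominated attainable vectors. This set can be far larger than the MDP. The question studied here is how much dynamic programming is needed to construct it.

The attainable vectors form a polytope whose vertices come from stationary non-randomised policies (see Feinberg and Shwartz [1996]). Chatterjee et al. [2006] approximate its Pareto set in polynomial time for fixed $N$. Exact methods fall into two families. Scalarisation methods, such as that of Roijers et al. [2015], solve at least one weighted problem per vertex. Traversal methods move along edges. The multi-objective simplex method (Evans and Steuer [1973]) pivots at each move, and the algorithm of Li et al. [2024] evaluates the policies adjacent to each vertex. Luo and Pappas [2026] describe the corresponding geometry for average costs. On a general MDP, these methods return at every vertex to the transition probabilities, or to a matrix derived from them.

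The Neighbour Search (NS) algorithm of Dorini and Savić [2009] is different. If a new vertex has two known neighbours, its whole Q-function is found by intersecting lines. This is CNS. The Bellman equation is used, through DNS, only when no such vertex is available. In one of their experiments the number of vertices grew from 25 to 34,742 as $N$ went from 2 to 5, while the numbers of DNS steps were 24, 26, 26 and 20. They gave no bound on this number, and we know of no later one.

This paper supplies bounds, for one rule that settles the free choice in the DNS step. Write $n$ for the number of states, $m$ for the number of state-action pairs, $k$ for the largest number of actions in a state, and $H=1/(1-\beta)$ for the effective horizon. Suppose, for instance, that all costs are independent standard normal variables. Then for all transition probabilities and all $N\ge2$ we obtain

$$\mathbb E\,\#\mathrm{DNS}\le m\,(1+4H^2)\,k^{H^3}. \tag{2}$$

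For fixed $\beta$ and $k$ this is linear in $n$, and it does not involve $N$. Theorem 3 also allows the costs within an objective to be correlated. Theorem 2 treats arbitrary bounded costs with added noise, with a constant that depends on $N$. For Gaussian costs and at least two actions per state, Theorem 4 shows that order $n$ is optimal for NS, and that for fixed $N$ there are $\Omega(n^{N-1})$ vertices. If moreover $N\ge4$, and all parameters other than $n$ are fixed, NS runs in expected time proportional to the expected length of its output (Corollary 2).

Several ideas used below come from elsewhere. That two neighbours and two edge directions determine a vertex is familiar from the theory of Minkowski summands; see Kallay [1982], and Curtis et al. [2026] for a recent bound on deformation cones. Repeated CNS is two-neighbour bootstrap percolation, whose closed sets on the hypercube were described by Balogh and Bollobás [2006]. Nearest points were used to count cells of hyperplane arrangements by Klivans and Swartz [2011]. Our perturbation models follow Spielman and Teng [2004] and Beier and Vöcking [2004]. The integral (9) is Shtarkov's, and Mourtada [2023] identified its Gaussian case with the Wills functional. The rotation argument of Lemma 4 is in the spirit of Baryshnikov and Vitale [1994] and Taylor [2006].

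The paper has two parts. Section 2 is deterministic, and reduces the number of DNS steps to a count of local minima, made separately for each action. Section 3 estimates that count for random costs and gives the lower bounds. Section 4 concludes, and all proofs are in the Appendix.

### 1.1 Notation and basic definitions

The scalar product is $\langle\cdot,\cdot\rangle$, the Euclidean norm is $|\cdot|$, and $e^1,\dots,e^N$ are the unit vectors. Throughout, $N\ge2$. The closed simplex of weights and its barycentre are

$$W=\Big\{w\in\mathbb R^N \;\Big|\; w_i\ge0,\ \sum_i w_i=1\Big\},\qquad u=(1/N,\dots,1/N).$$

An MDP has a state space $X$ and non-empty action sets $A(x)$. We take these sets to be disjoint, so their union $A$ has $m$ elements. An action $a$ has transition probabilities $p(x'|a)$ and a cost $g(a)\in\mathbb R^N$. The discount factor is $\beta\in(0,1)$, and the initial distribution satisfies $\mu(x)>0$ for all $x$.

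A *policy* $\varphi$ is always stationary and non-randomised, and is identified with the set of its $n$ actions. A *submodel* is a set of policies of the form $\prod_x A'(x)$, with $\emptyset\neq A'(x)\subseteq A(x)$. The cost-to-go, Q-function, reduced costs and performance of $\varphi$ are the vectors

$$J(\varphi,x)=Q(\varphi,\varphi(x)),\qquad Q(\varphi,a)=g(a)+\beta\sum_{x'}p(x'|a)J(\varphi,x'),$$

$$r(\varphi,a)=Q(\varphi,a)-J(\varphi,x)\quad(a\in A(x)),\qquad V(\varphi)=\sum_x\mu(x)J(\varphi,x).$$

For $w\in W$, the Bellman function $v^w$ is the unique solution of

$$v^w(x)=\min_{a\in A(x)}\Big[\langle g(a),w\rangle+\beta\sum_{x'}p(x'|a)v^w(x')\Big],\qquad x\in X. \tag{3}$$

**Definition 1** An action is *optimal at* $w$ if it attains the minimum in (3). A policy is optimal at $w$ if all its actions are. The *region* $R(a)$ of an action and the *preference set* $W(\varphi)$ of a policy are the sets of weights in $W$ at which they are optimal.

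We use the following standard facts (Puterman [1994], Dorini and Savić [2009]).

- The policies optimal at $w$ form a submodel, and they are exactly the minimisers of $\langle V(\cdot),w\rangle$.
- $W(\varphi)=\{w\in W\mid\langle r(\varphi,a),w\rangle\ge0\text{ for all }a\}$. At a point of this set, $a$ is optimal iff $\langle r(\varphi,a),w\rangle=0$.
- The Pareto faces of $\operatorname{conv}\{V(\varphi)\}$ are the faces minimising $\langle\cdot,w\rangle$ for some $w$ with positive components.

The Pareto vertices and Pareto edges form a graph $(\mathcal V,\mathcal E)$. Adjacent vertices are called *neighbours*.

## 2 The Neighbour Search approach for non-degenerate Markov Decision Processes

### 2.1 The problem

The task is to construct $(\mathcal V,\mathcal E)$, with the policy and the Q-function of every vertex.

**Definition 2** An MDP is *non-degenerate* if, for every policy $\varphi$:

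1. any $N$ or fewer of the vectors $r(\varphi,a)$, $a\notin\varphi$, and $e^1,\dots,e^N$ are linearly independent;
2. $\langle r(\varphi,a),u\rangle\ne0$ for all $a\notin\varphi$.

**Proposition 1** *If the costs have a joint density, the MDP is almost surely non-degenerate. In a non-degenerate MDP:*

*i. The map $V$ is a bijection from the policies with $W(\varphi)\ne\emptyset$ onto $\mathcal V$. Exactly one policy is optimal at $u$.*

*ii. Two such policies are neighbours iff they differ in exactly one state and $W(\varphi)\cap W(\varphi')\neq\emptyset$.*

*iii. The Q-function of a vertex can be computed from those of any two of its neighbours in $O(Nm)$ operations, without using the transition probabilities.*

From now on we identify vertices with policies, and call $W(\varphi)\cap W(\varphi')$ the preference set of the edge. Point iii is the CNS of Dorini and Savić [2009].

A non-degenerate edge contains only two policies, so DNS amounts to evaluating the second one. This takes $O(n^3+Nnm)$ operations. A simplex pivot is cheaper, but for dense transition probabilities it still takes order $nm$ operations, against $Nm$ for CNS.

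### 2.2 The algorithm

NS maintains a set $S$ of explored vertices. When a vertex $\varphi$ enters $S$, *Edges Exploration* finds its edges by removing the redundant inequalities of $W(\varphi)$. An edge $(\varphi,\varphi')$ is *pending* if $\varphi\in S$ and $\varphi'\notin S$. The original algorithm allows any pending edge in Step 3. Our only change is to specify that choice.

**Algorithm 1** *Neighbour Search with the nearest-edge rule*

**Input:** A non-degenerate MDP.

**Step 0** Solve (3) for $w=u$. Let $\varphi'$ be the optimal policy, compute its Q-function, set $S:=\emptyset$ and go to Step 4.

**Step 1** IF no edge is pending THEN terminate.

**Step 2** (CNS) IF some vertex $\varphi'\notin S$ has two neighbours in $S$ THEN compute its Q-function by Proposition 1.iii and go to Step 4.

**Step 3** (DNS) Choose a pending edge $(\varphi,\varphi')$ for which the pair

$$\big(\operatorname{dist}(u,W(\varphi)\cap W(\varphi')),\ \operatorname{dist}(u,W(\varphi))\big) \tag{4}$$

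is lexicographically smallest. Compute the Q-function of $\varphi'$ by DNS.

**Step 4** Add $\varphi'$ to $S$, perform Edges Exploration at $\varphi'$, and go to Step 1.

**Output:** $(\mathcal V,\mathcal E)$ and the Q-functions.

Both distances in (4) can be computed from the Q-function of $\varphi$ alone. We write $\#\mathrm{DNS}$ for the number of executions of Step 3, so the algorithm solves $1+\#\mathrm{DNS}$ Bellman equations.

### 2.3 The number of Direct Neighbour Search steps

**Definition 3** An *entry point* of an action $a$ is a point $w\ne u$ at which $|w-u|$ has a local minimum on $R(a)$. Their number is denoted by $\ell(a)$.

**Theorem 1** *For every non-degenerate MDP, Algorithm 1 constructs the whole graph $(\mathcal V,\mathcal E)$, and*

$$\#\mathrm{DNS}\le\sum_{a\in A}\ell(a).$$

The sum runs over the $m$ actions, however many vertices there are. Informally, a ball about $u$ is inflated. DNS is needed only when the ball touches a locally new part of some region, and CNS then carries that action through the neighbouring preference sets.

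If the transition probabilities in each state do not depend on the action, every region is convex and Theorem 1 gives $\#\mathrm{DNS}\le m-n$. In general a region need not even be connected. This is an obstacle for every order of exploration.

**Proposition 2** *Run NS on a non-degenerate MDP, from any vertex and with any choices in Step 3.*

*i. $\#\mathrm{DNS}$ is at least the number of states in which the Pareto vertices do not all use the same action.*

*ii. If $a$ belongs to a state with exactly two actions, and $R(a)$ has $c$ connected components, then $\#\mathrm{DNS}\ge c-1$.*

## 3 The Neighbour Search approach for Markov Decision Processes with random costs

### 3.1 The problem

The states, actions and transition probabilities are now fixed arbitrarily, and only the costs are random.

**Definition 4** We consider three cost models, with parameters $\kappa\ge1$ and $\sigma>0$.

- **Model B (bounded densities).** The vectors $g(a)$ are independent, take values in $[0,1]^N$, and have densities bounded by $\kappa^N$.
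- **Model S (smoothed costs).** $g(a)=\bar g(a)+\sigma G(a)$, where $\bar g(a)\in[-1,1]^N$ is arbitrary and all $G_i(a)$ are independent standard normal variables.
- **Model I (independent objectives).** The $N$ arrays $(g_i(a))_{a\in A}$ are independent centred Gaussian vectors with a common covariance matrix $\Sigma$. Its diagonal entries are at most 1 and its eigenvalues are at least $\sigma^2$.

Uniform costs belong to model B, with $\kappa=1$. Independent standard normal costs belong to both S and I, with $\sigma=1$. Put

$$L=\min\{\ln m,\ H\ln k\}.$$

The *occupation measure* of a policy, for a given initial distribution, is the probability vector

$$d_b=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P(a_t=b),\qquad b\in A.$$

Let $a\in A(x)$, where $|A(x)|\ge2$. We denote by $\mathcal D_a$ and $\mathcal D_a'$ the sets of occupation measures of the policies avoiding $a$, started from $x$ and from $p(\cdot|a)$ respectively. These finite sets do not depend on the costs.

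**Proposition 3** *A weight $w\in W$ belongs to $R(a)$ iff*

$$\langle g(a),w\rangle+\beta H\min_{d\in\mathcal D'_a}\sum_b d_b\langle g(b),w\rangle\ \le\ H\min_{d\in\mathcal D_a}\sum_b d_b\langle g(b),w\rangle. \tag{5}$$

The cost $g(a)$ occurs only in the first term, and the right-hand side is concave in $w$. Hence $R(a)$ is a union of convex sets, one for each $d\in\mathcal D'_a$. There may be exponentially many such sets, but we show that on average few of them produce an entry point.

### 3.2 Upper bounds

**Theorem 2** *For all transition probabilities, Algorithm 1 satisfies the following bounds.*

*i. In model B, $\ \mathbb E\,\#\mathrm{DNS}\le m\,(\kappa H)^N$.*

*ii. In model S,*

$$\mathbb E\,\#\mathrm{DNS}\le m\sum_{j=0}^N\frac{\Lambda^j}{j!}\le m\,e^{\Lambda},\qquad \Lambda=\beta H\sqrt{2N}\,\Big(1+\big(1+\tfrac1\sigma\big)\sqrt L\Big).$$

For fixed $N$, the factor multiplying $m$ in point ii is bounded by a polynomial in $H$, $1/\sigma$ and $\ln k$. For fixed $\beta,\sigma,k$ it is $e^{O(\sqrt N)}$. With independent objectives, the dependence on $N$ disappears.

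**Theorem 3** *In model I, for all transition probabilities and all $N\ge2$, Algorithm 1 satisfies*

$$\mathbb E\,\#\mathrm{DNS}\le m\Big(1+\frac{4H^2}{\sigma^2}\Big)\exp\Big(\frac{H^2L}{\sigma^2}\Big).$$

Taking $\sigma=1$ and using $L\le H\ln k$ gives (2).

### 3.3 Lower bounds

The next result shows that the bounds above are not explained by a small Pareto set.

**Theorem 4** *Fix $\beta$, $\sigma$, $k$, an integer $j\ge1$ and $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$ with the following property. Consider model S or I, with $N\ge j+1$ objectives, $n\ge n_0$ states, between 2 and $k$ actions in each state, and any transition probabilities. Then, with probability at least $1-\varepsilon$,*

$$|\mathcal V|\ge c\,n^j,\qquad\text{and}\qquad\#\mathrm{DNS}\ge c\,n\ \text{ in every run of NS.}$$

**Corollary 1** *Fix $\beta,\sigma,k$, and let every state have at least two actions. In model I, Algorithm 1 has $\mathbb E\,\#\mathrm{DNS}=\Theta(n)$ as $n\to\infty$, uniformly in $N$ and in the transition probabilities. For each fixed $j$, uniformly in $N\geq j+1$,*

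$$\#\mathrm{DNS}/|\mathcal V|=O(n^{1-j})\quad\text{in probability.}$$

*In model S the same conclusions hold for each fixed $N$.*

This follows from Theorems 2–4 and Markov's inequality. Under these assumptions, the proportion of vertices found by CNS tends to one as soon as $N\ge3$.

The constant in Theorem 3 grows rapidly with the horizon. Some superpolynomial growth is unavoidable.

**Theorem 5** *For every large integer $q$ there are transition probabilities with $m=O(q^2)$ such that the following holds for $N=q^2$, $H=q^5$ and independent standard normal costs. With probability tending to one as $q\to\infty$, every run of NS has*

$$\#\mathrm{DNS}\ge2^q-1.$$

### 3.4 Complexity of the algorithm

**Corollary 2** *Fix $N,\beta,\sigma,k$. In models S and I, Algorithm 1 can be implemented with an expected number of arithmetic operations*

$$O\big(n\,\mathbb E|\mathcal E|+n^4\big).$$

*If $N\ge4$ and every state has at least two actions, this is $O(n\,\mathbb E|\mathcal E|)$.*

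Writing down the submodel of one edge already takes order $n$ operations. The last bound is therefore optimal when edges are listed with their submodels. For dense transition probabilities it saves a factor of order $n$ over pivoting along each edge.

## 4 Summary and Conclusions

On a non-degenerate MDP, NS with the nearest-edge rule solves at most one Bellman equation per entry point, after the initial one. Fix the discount factor, the noise level and the number of actions per state. Then each action has a bounded expected number of entry points, whatever the number of states and the transition probabilities. The bound depends on $N$ for smoothed costs, and is independent of $N$ for independent Gaussian objectives. This proves, in these models, the two trends reported by Dorini and Savić [2009].

The results have limits. The constants are too large to predict the figures of a small experiment. The upper bounds concern the rule (4), and the lower bounds on $\#\mathrm{DNS}$ concern NS rather than all algorithms. We do not know whether a linear bound holds for every choice in Step 3, or whether the dependence on $N$ can be removed in model S.

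## A Proofs

For a non-empty finite set $K\subset\mathbb R^l$, let $\omega(K)=\mathbb E\max_{\xi\in K}\langle\xi,\zeta\rangle$, where $\zeta$ is standard normal. We denote the standard normal density on $\mathbb R^l$ by $\rho_l$. Two proofs use the following known result.

**Theorem 6** *(The Wills functional.)*

$$(2\pi)^{-l/2}\int_{\mathbb R^l}e^{-\operatorname{dist}(z,\operatorname{conv}K)^2/2}\,dz\ \le\ \sum_{j=0}^l\frac{\omega(K)^j}{j!}\ \le\ e^{\omega(K)}.$$

The left-hand side is the sum of the intrinsic volumes of $\operatorname{conv}K/\sqrt{2\pi}$ (Hadwiger [1975]). The first of these equals $\omega(K)$, and the $j$-th is at most $\omega(K)^j/j!$ (McMullen [1991]). See also Mourtada [2023, Section 2].

**Proof (Proposition 1)** For fixed $\varphi$, the vectors $g(a)$, $a\in\varphi$, together with $r(\varphi,a)$, $a\notin\varphi$, are an invertible linear image of the costs. Each violation of Definition 2 confines them to a proper algebraic subset. This proves the first claim.

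Suppose that $\varphi'$ arises from $\varphi$ by using $a$ in state $x$. Then $J(\varphi',\cdot)-J(\varphi,\cdot)$ solves the evaluation equation of $\varphi'$, with cost $r(\varphi,a)$ at $x$ and zero elsewhere. Hence

$$J(\varphi',x')-J(\varphi,x')=\tau(x')\,r(\varphi,a),\qquad \tau\ge0,\quad\tau(x)\ge1. \tag{6}$$

In particular, $V(\varphi')-V(\varphi)$ is a positive multiple of $r(\varphi,a)$.

*Points i and ii.* Let $w\in W(\varphi)$. Among the vectors of Definition 2, those orthogonal to $w$ number fewer than $N$ and are independent. We can therefore perturb and renormalise $w$ so that any chosen ones stay orthogonal to it, while all the others have positive scalar product with it.

Making all the products positive gives a positive weight at which only $\varphi$ is optimal. Thus $V(\varphi)$ is a Pareto vertex attained by no other policy. Conversely, every Pareto vertex is attained by a policy that is optimal at some weight. Uniqueness at $u$ follows from Definition 2.2.

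If $\varphi'$ above is also optimal at $w$, keep only $r(\varphi,a)$ orthogonal. Then exactly $\varphi$ and $\varphi'$ are optimal, so they are neighbours. Conversely, let a positive $w$ expose a Pareto edge, and let $\varphi$ be optimal at $w$. By (6), each optimal action outside $\varphi$ gives a direction in that edge. These directions are independent, so there is exactly one such action.

*Point iii.* By (6), for every $b$ the vector $Q(\varphi',b)$ lies on the line $Q(\varphi,b)+\mathbb R\,r(\varphi,a)$. Exchanging the two policies in (6) shows that this line is parallel to $r(\varphi',\varphi(x))$. By Definition 2.1, two different neighbours of $\varphi'$ therefore give non-parallel lines. Their intersection is found in $O(N)$ operations for each $b$. ∎

**Lemma 1** *In a non-degenerate MDP, let $O\subseteq W$ be convex, and let $T(O)$ be the set of policies whose preference sets meet $O$. Then $T(O)$ is connected by edges whose preference sets meet $O$.*

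**Proof** Split $T(O)$ into two non-empty parts. The unions of their preference sets are closed and cover $O$, so they share a point $w\in O$. The submodel optimal at $w$ lies in $T(O)$ and meets both parts. Changing one state at a time within it gives an edge between the parts, and its preference set contains $w$. ∎

Call $S$ *closed* if no vertex outside $S$ has two neighbours in $S$. This holds whenever Step 3 is reached.

**Lemma 2** *In a non-degenerate MDP, let $S$ be closed, and let $T\subseteq S$ be a non-empty connected set of policies, all optimal at one weight $w$. Then $S$ contains the smallest submodel containing $T$.*

**Proof** Let $M$ be that submodel. All its members are optimal at $w$, so any two that differ in one state are neighbours. Choose a maximal submodel $M'\subseteq M\cap S$ meeting $T$.

Suppose that $T\not\subseteq M'$. Then some $\psi'\in T\setminus M'$ is a neighbour of some $\psi\in M'$. Say that $\psi'$ uses the new action $b$ in state $x$. Let $M^b$ consist of the policies of $M'$ with their action at $x$ replaced by $b$. This set is connected and contains $\psi'\in S$.

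Every member of $M^b$ has a neighbour in $M'\subseteq S$. If it also has a neighbour in $M^b\cap S$, it belongs to $S$. Hence $M^b\subseteq S$, and $M'\cup M^b$ contradicts maximality. So $T\subseteq M'$, and $M'=M$. ∎

**Proof (Theorem 1)** Lemma 1 with $O=W$ shows that the graph is connected, so the algorithm explores all of it.

Consider an execution of Step 3 with chosen edge $(\varphi,\varphi')$. Let $a$ be the action of $\varphi'$ not in $\varphi$. Let $w^*$ be the point of $W(\varphi)\cap W(\varphi')$ nearest to $u$, and put $\delta=|w^*-u|$. Only one policy is optimal at $u$, so $\delta>0$. We show that $w^*$ is an entry point of $a$, and that the pair $(a,w^*)$ does not occur again.

Put $O=\{w\in W\mid |w-u|<\delta\}$. No pending edge has a preference set meeting $O$, and $T(O)$ contains the initial policy. By Lemma 1, $T(O)\subseteq S$. Define

$$T=\{\psi\in T(O)\mid w^*\in W(\psi)\}.$$

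This set depends only on $w^*$. Take a ball $B$ about $w^*$ that misses every preference set not containing $w^*$. The set $O\cap B$ is convex and non-empty. Since preference sets are convex, $T=T(O\cap B)$. Thus $T$ is non-empty and connected. By Lemma 2 there is a submodel $M$ of policies optimal at $w^*$ with $T\subseteq M\subseteq S$. Choose $M$ maximal.

*First, $\varphi\in T$.* The policy $\varphi'$ is optimal at $w^*$ and is not in $M$. So it has an action $b$ that $M$ does not use. Take $\psi\in T$ and switch it to $b$, obtaining $\psi'$. If $\psi'$ were in $S$, Lemma 2 applied to $M\cup\{\psi'\}$ would contradict maximality. Hence $(\psi,\psi')$ is pending. Its first entry in (4) is at most $\delta$, and its second is less than $\delta$. By the choice in Step 3, $\operatorname{dist}(u,W(\varphi))<\delta$. So $\varphi\in T$.

*Second, $w^*$ is an entry point.* Since $\varphi\in M$ and $\varphi'\notin M$, no policy of $M$ uses $a$. In particular no policy of $T=T(O\cap B)$ does, so $R(a)$ misses $O\cap B$. As $w^*\in R(a)$, the claim follows.

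*Third, there is no repetition.* Suppose that a later execution, with edge $(\tilde\varphi,\tilde\varphi')$, gives the same pair $(a,w^*)$. Then $\tilde\varphi\in T$ by the first claim, and $\tilde\varphi'$ is $\tilde\varphi$ switched to $a$. At that time $S$ is closed and contains the connected set $T\cup\{\varphi'\}$. Lemma 2 gives $\tilde\varphi'\in S$, a contradiction. ∎

**Proof (Proposition 2)** *Point i.* Take such a state $x$, and consider the first explored policy that differs from the initial one at $x$. Its explored neighbours use the initial action at $x$, and must agree with it elsewhere. So it has only one, and DNS is needed. A step changes one state, so different states give different steps.

*Point ii.* The preference set of a vertex using $a$ lies in one component of $R(a)$. Neighbours that both use $a$ lie in the same component. Consider the first explored vertex of a component, and suppose that it is not the initial vertex. It has no explored neighbour using $a$, and at most one neighbour not using $a$. So DNS is needed. ∎

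**Proof (Proposition 3)** Let $\hat v^w$ be the Bellman function of the MDP without $a$. Inequality (5) reads

$$\langle g(a),w\rangle+\beta\sum_{x'}p(x'|a)\hat v^w(x')\le\hat v^w(x). \tag{7}$$

If the left-hand side is at least the right-hand side, then $\hat v^w$ solves (3), and $a$ is optimal iff equality holds. If it is smaller, $\hat v^w$ does not solve (3). Then $a$ is optimal, since otherwise $v^w$ would solve the equation without $a$ and would equal $\hat v^w$. ∎

**Lemma 3** *Fix an initial distribution, and let $d$ range over occupation measures of policies. For any random variables $c_b$, $b\in A$, and any $\theta>0$,*

$$\mathbb E\max_d\sum_b d_bc_b\le\frac1\theta\Big(L+\ln\max_b\mathbb E\,e^{\theta c_b}\Big). \tag{8}$$

*If each $c_b$ is centred Gaussian with variance at most $s^2$, the left-hand side is at most $s\sqrt{2L}$.*

**Proof** We first find a probability vector $\nu$ with relative entropy $\mathrm{KL}(d\,\|\,\nu)\le L$ for all $d$. The uniform vector gives the bound $\ln m$.

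Alternatively, let $\nu$ be the occupation measure obtained by choosing actions uniformly at random. Let $\tau$ be an independent time with $\mathbb P(\tau=t)=(1-\beta)\beta^t$. The law of $(\tau,a_0,\dots,a_\tau)$ under a policy has density at most $k^{\tau+1}$ with respect to its law under uniform choices. The relative entropy is therefore at most $\mathbb E(\tau+1)\ln k=H\ln k$. It does not increase on passing to the laws of $a_\tau$, which are $d$ and $\nu$.

The Gibbs variational inequality now gives

$$\theta\sum_b d_bc_b\le L+\ln\sum_b\nu_be^{\theta c_b}$$

for every $d$. Jensen's inequality gives (8), and optimising over $\theta$ gives the Gaussian case. ∎

In the proofs of Theorems 2 and 3 it suffices, by Theorem 1, to bound $\mathbb E\,\ell(a)$ for each $a$. If $a$ is the only action of its state, then $R(a)=W$ and $\ell(a)=0$. We may therefore use (5).

**Proof (Theorem 2)** Condition on all costs except $g(a)$, and let $f$ be the density of $g(a)$. Let $h(w)$ be the right-hand side of (5), and put

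$$K=\Big\{\beta H\sum_b d_b\,g(b)\ \Big|\ d\in\mathcal D'_a\Big\},\qquad C(\gamma)=\{w\in W\mid\langle\gamma,w\rangle\le h(w)\}.$$

Each $C(\gamma)$ is compact and convex, and $R(a)=\bigcup_{\xi\in K}C(g(a)+\xi)$. Let $\xi(w)$ be the first minimiser of $\langle\cdot,w\rangle$ on $K$, in some fixed order. Let $\Gamma_\xi$ be the set of $\gamma$ for which $C(\gamma)$ is non-empty and its point $w$ nearest to $u$ has $\xi(w)=\xi$. The sets $\Gamma_\xi$ are disjoint.

An entry point $w$ lies in the convex set $C(g(a)+\xi(w))\subseteq R(a)$. It is a local minimiser of the distance there, and hence is the nearest point of that set. Therefore $\ell(a)\le\sum_\xi\mathbf 1\{g(a)+\xi\in\Gamma_\xi\}$, and the conditional expectation of $\ell(a)$ is at most

$$\sum_{\xi\in K}\int_{\Gamma_\xi}f(\gamma-\xi)\,d\gamma\ \le\ \int_{\mathbb R^N}\max_{\xi\in K}f(\gamma-\xi)\,d\gamma. \tag{9}$$

*Point i.* Here $K\subseteq[0,\beta H]^N$ and $1+\beta H=H$. The last integrand is at most $\kappa^N$ and vanishes outside $[0,H]^N$.

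*Point ii.* By Theorem 6, (9) is at most $\sum_{j\le N}\Omega^j/j!$, where

$$\Omega=\frac{\omega(K)}\sigma=\frac{\beta H}\sigma\,\mathbb E_\zeta\max_{d\in\mathcal D'_a}\sum_b d_b\,\langle\bar g(b)+\sigma G(b),\zeta\rangle\ \ge0.$$

Apply Lemma 3 to the variables $\langle\bar g(b),\zeta\rangle$ and, conditionally on $\zeta$, to the variables $\langle G(b),\zeta\rangle$. This gives

$$\mathbb E\,\Omega\le\beta H\,(1+1/\sigma)\sqrt{2NL}.$$

As a function of the array $G$, the quantity $\Omega$ is $\beta H$-Lipschitz, because

$$\mathbb E_\zeta\max_b|\langle G(b)-G'(b),\zeta\rangle|\le\Big(\sum_b|G(b)-G'(b)|^2\Big)^{1/2}.$$

Gaussian concentration yields $\mathbb P(\Omega>\mathbb E\Omega+t)\le e^{-t^2/(2\beta^2H^2)}$. Integrating, $\mathbb E(\Omega-\mathbb E\Omega)_+^j\le(\beta H\sqrt{2j})^j$. By Minkowski's inequality, $\mathbb E\,\Omega^j\le\Lambda^j$ for $1\le j\le N$. ∎

The next lemma is the step that removes the number of objectives.

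**Lemma 4** *Let $U\subseteq\mathbb R^m$ be a convex polyhedral cone with non-empty interior, and let $\Pi_U$ be the nearest-point map onto it. Let $B\subseteq\mathbb R^m$ be a Borel set invariant under positive scaling. Let $G$ be an $N\times m$ standard normal matrix, and let $w_U$ be the point of $\{w\in W\mid G^{\mathsf T}w\in U\}$ nearest to $u$, when this set is non-empty. Then, for $\zeta$ standard normal in $\mathbb R^m$,*

$$\mathbb P\big(w_U\text{ exists},\ w_U\ne u,\ G^{\mathsf T}w_U\in B\big)\le\mathbb P\big(\zeta\notin U,\ \Pi_U\zeta\in B\big).$$

**Proof** If $w_U\neq u$, then $G^{\mathsf T}w_U$ is not interior to $U$. It lies in the relative interior $\operatorname{ri}F$ of a proper face $F$. Fix $F$, let $E$ be its span, and put $j=\dim E^\perp\ge1$. Let $F^*\subseteq E^\perp$ be the normal cone of $U$ along $F$. The restrictions $G_1$ and $G_2$ of $G$ to $E$ and $E^\perp$ are independent.

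Let $w_F$ be the point of $\{w\in W\mid G_2^{\mathsf T}w=0\}$ nearest to $u$, if there is one, and let $I$ be its support. The optimality conditions provide $y\in E^\perp$ and $\theta\in\mathbb R$ with

$$(u-w_F)_i=(G_2y)_i+\theta,\qquad i\in I. \tag{10}$$

Almost surely $y$ is unique. Indeed, pairing (10) with $w_F$ determines $\theta$. Almost surely, any $j$ or fewer rows of $G_2$ are independent. The rows indexed by $I$ are dependent, so they number more than $j$ and span $E^\perp$. Hence (10) determines $y$.

Almost surely $y\ne0$ as well. Otherwise $w_F$ would be constant on $I$, and those rows would sum to zero.

Replace $G_2$ by $G_2O$, for an orthogonal map $O$ of $E^\perp$. This preserves the law of $G_2$, leaves $w_F$ unchanged, and replaces $y$ by $O^{\mathsf T}y$. So, given that $w_F$ exists, the direction of $y$ is uniform. Also, given $G_2$, the vector $G_1^{\mathsf T}w_F/|w_F|$ is standard normal in $E$.

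Now suppose that $G^{\mathsf T}w_U\in B\cap\operatorname{ri}F$. Then $w_U$ is a local minimiser in the convex problem defining $w_F$, so $w_U=w_F$. The optimality conditions for $w_U$ give (10) with a multiplier in $F^*$. By uniqueness, $y\in F^*$. The probability of this event is therefore at most

$$\gamma_{E^\perp}(F^*)\ \gamma_E(B\cap\operatorname{ri}F),$$

where $\gamma$ denotes standard Gaussian measure on the indicated subspace. This product equals $\mathbb P(\Pi_U\zeta\in B\cap\operatorname{ri}F)$, since the preimage of $B\cap\operatorname{ri}F$ under $\Pi_U$ is $(B\cap\operatorname{ri}F)+F^*$. Sum over the proper faces, and note that the boundary of $U$ has measure zero. ∎

**Lemma 5** *Let $Y,Z\subset\mathbb R^{m-1}$ be finite and non-empty, with $|y-z|\le\varrho$ for all $y\in Y$ and $z\in Z$. Put $h(\eta)=\min_{y\in Y}\langle y,\eta\rangle$, and let $z(\eta)$ be the first minimiser of $\langle\cdot,\eta\rangle$ on $Z$. In $\mathbb R\times\mathbb R^{m-1}$ define*

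$$U_z=\{(t,\eta)\mid t+\langle z,\eta\rangle\le h(\eta)\},\qquad B_z=\{(t,\eta)\mid z(\eta)=z\}.$$

*Then*

$$\sum_{z\in Z}\mathbb P\big(\zeta\notin U_z,\ \Pi_{U_z}\zeta\in B_z\big)\le(1+\varrho^2)\,e^{\omega(Y)^2/2}.$$

**Proof** For $\lambda>0$, let $P_\lambda(\chi)$ be the minimiser of $\frac12|\eta-\chi|^2-\lambda h(\eta)$. The function $-h$ is the support function of $-\operatorname{conv}Y$, so Moreau's decomposition gives

$$|P_\lambda(\chi)|=\operatorname{dist}(\chi,-\lambda\operatorname{conv}Y). \tag{11}$$

Fix $z$ and $\chi\in\mathbb R^{m-1}$. The function $\Phi(\eta)=\langle z,\eta\rangle-h(\eta)$ is convex, positively homogeneous and $\varrho$-Lipschitz. Put

$$\eta_\lambda=P_\lambda(\chi-\lambda z),\qquad\Psi(\lambda)=\lambda-\Phi(\eta_\lambda).$$

The point $\eta_\lambda$ is characterised by $\chi=\eta_\lambda+\lambda\alpha_\lambda$ with $\alpha_\lambda\in\partial\Phi(\eta_\lambda)$. We need three facts.

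(a) Suppose that $(s,\chi)\notin U_z$. Its projection $(t,\eta)$ satisfies $t=-\Phi(\eta)$ and $(s,\chi)-(t,\eta)=\lambda(1,\alpha)$, for some $\lambda>0$ and $\alpha\in\partial\Phi(\eta)$. Thus $\eta=\eta_\lambda$ and $s=\Psi(\lambda)$.

(b) Homogeneity gives $\langle\alpha_\lambda,\eta_\lambda\rangle=\Phi(\eta_\lambda)$. So for every $\lambda>0$, the two terms on the right of

$$(\Psi(\lambda),\chi)=(-\Phi(\eta_\lambda),\eta_\lambda)+\lambda(1,\alpha_\lambda)$$

are orthogonal. Hence $\Psi(\lambda)^2+|\chi|^2\ge|\eta_\lambda|^2+\lambda^2$, that is,

$$\rho_1(\Psi(\lambda))\,\rho_{m-1}(\chi)\le\rho_1(\lambda)\,\rho_{m-1}(\eta_\lambda).$$

(c) We have $\eta_\lambda-\eta_{\lambda'}=\lambda'(\alpha_{\lambda'}-\alpha_\lambda)+(\lambda'-\lambda)\alpha_\lambda$. Pair this with $\eta_\lambda-\eta_{\lambda'}$ and use the monotonicity of $\partial\Phi$. The result is $|\eta_\lambda-\eta_{\lambda'}|\le\varrho|\lambda-\lambda'|$. So $\Psi$ is $(1+\varrho^2)$-Lipschitz.

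Write $\zeta=(s,\chi)$. For each $\chi$, fact (a) shows that the values of $s$ in the event lie in the image under $\Psi$ of $\{\lambda>0\mid z(\eta_\lambda)=z\}$. By the one-dimensional area formula, (b) and (c), the term of index $z$ is at most

$$(1+\varrho^2)\int_0^\infty\!\rho_1(\lambda)\int\rho_{m-1}\big(P_\lambda(\chi-\lambda z)\big)\,\mathbf 1\{z(P_\lambda(\chi-\lambda z))=z\}\,d\chi\,d\lambda .$$

Translate the inner variable by $\lambda z$ and sum over $z$. The indicators now add up to one. By (11) and Theorem 6, the sum is at most

$$(1+\varrho^2)\int_0^\infty\rho_1(\lambda)\,e^{\lambda\omega(Y)}\,d\lambda\le(1+\varrho^2)\,e^{\omega(Y)^2/2}.\qquad∎$$

**Proof (Theorem 3)** Take a Cholesky factorisation of $\Sigma$, with $a$ placed last. It expresses one objective through a standard normal vector $(t,\eta)\in\mathbb R\times\mathbb R^{m-1}$:

$$c_b=\langle f^b,\eta\rangle\quad(b\ne a),\qquad c_a=\tau t+\langle f^a,\eta\rangle. \tag{12}$$

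Here $|f^b|\le1$ for all $b$, and $\tau=((\Sigma^{-1})_{aa})^{-1/2}\ge\sigma$. Let the rows of $G$ be the $N$ independent copies of $(t,\eta)$. By linearity, the costs $\langle g(b),w\rangle$ are given by (12) at $(t,\eta)=G^{\mathsf T}w$. Define the non-random sets

$$Y=\Big\{\frac H\tau\sum_b d_bf^b\ \Big|\ d\in\mathcal D_a\Big\},\qquad Z=\Big\{\frac1\tau\Big(f^a+\beta H\sum_b d_bf^b\Big)\ \Big|\ d\in\mathcal D'_a\Big\}.$$

All their points have norm at most $H/\sigma$, so we may take $\varrho=2H/\sigma$. By Lemma 3, $\omega(Y)\le H\sqrt{2L}/\sigma$.

Dividing (5) by $\tau$ shows that $w\in R(a)$ iff $G^{\mathsf T}w\in\bigcup_zU_z$. Let $w$ be an entry point, and let $z$ be the index with $G^{\mathsf T}w\in B_z$. Then $G^{\mathsf T}w\in U_z$, and convexity gives $w=w_{U_z}$. Hence

$$\ell(a)\le\sum_{z\in Z}\mathbf 1\{w_{U_z}\text{ exists},\ w_{U_z}\ne u,\ G^{\mathsf T}w_{U_z}\in B_z\}.$$

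Lemmas 4 and 5 give $\mathbb E\,\ell(a)\le(1+4H^2/\sigma^2)\,e^{H^2L/\sigma^2}$. ∎

**Proof (Theorem 4)** In both models we may write $g=\bar g+\sigma G$, with $G$ standard normal and independent of $\bar g$. In model I, each objective of $\bar g$ has covariance $\Sigma-\sigma^2\mathrm{Id}$. Let $\|\cdot\|$ denote the sum of the absolute values of the first $j+1$ components. Choose an action $a_x$ in each state, and put

$$B_x=\|\bar g(a_x)\|+H\max_{d\in\mathcal D_{a_x}}\sum_b d_b\|g(b)\|+H\max_{d\in\mathcal D'_{a_x}}\sum_b d_b\|g(b)\|.$$

This variable is independent of $G(a_x)$. By (8) with $\theta=1$, and since $L\le H\ln k$, we have $\mathbb EB_x\le B_0$ for a constant $B_0=B_0(\beta,\sigma,k,j)$. Set

$$B=8jB_0/\varepsilon,\qquad \Theta=(2j+1)(B+1).$$

*Many good states.* For $1\le i\le j$, say that $x$ has *type* $i$ if each of the first $j+1$ components of $\sigma G(a_x)-\Theta(e^i-e^{j+1})$ lies in $[-1,1]$. Types are mutually exclusive and are independent between states. Each has the same probability $p_0>0$, which does not depend on $n$, $N$ or the transition probabilities. Call $x$ *good* if $B_x\le B$.

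The expected number of states of type $i$ that are not good is at most $p_0nB_0/B$. By Markov's inequality, with probability at least $1-\varepsilon/2$ this number is at most $p_0n/4$ for every $i$. For $n\geq n_0$, with probability at least $1-\varepsilon/2$ each type occurs at least $p_0n/2$ times. Assume both events. Then there are at least $p_0n/4$ good states of each type.

*Each choice of good states gives a cube.* Take good states $x_1,\dots,x_j$ of types $1,\dots,j$. Let $\hat v^w$ be the Bellman function of the MDP without $a_{x_1},\dots,a_{x_j}$. On the face $W'=\operatorname{conv}\{e^1,\dots,e^{j+1}\}$ we have

$$\langle g(a_{x_i}),w\rangle+\beta\sum_{x'}p(x'|a_{x_i})\hat v^w(x')-\hat v^w(x_i)=\Theta\,(w_i-w_{j+1})+\epsilon_i(w), \tag{13}$$

where $\epsilon_i$ is continuous and $|\epsilon_i|\le B+1$.

Map $w\in W'$ to the point $w'$ of the affine hull of $W'$ with $w'_i-w'_{j+1}=-\epsilon_i(w)/\Theta$ for all $i\le j$. These differences are at most $1/(2j+1)$ in absolute value. Hence $w'_{j+1}\ge1/(2j+1)$ and $w'\in W'$. Brouwer's theorem gives a weight at which all $j$ expressions (13) vanish.

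At that weight $\hat v^w$ solves (3). Take an optimal policy of the reduced MDP, and switch any subset of the states $x_i$ to $a_{x_i}$. All $2^j$ resulting policies are optimal, so they are Pareto vertices by Proposition 1. Proposition 2.i now gives $\#\mathrm{DNS}\ge p_0n/4$.

*Counting vertices.* Let $\mathcal F\subseteq\{0,1\}^X$ consist of the vectors $(\mathbf 1\{\varphi(x)=a_x\})_x$ for $\varphi\in\mathcal V$. Let $s(\mathcal F)$ be the number of sets of coordinates that are the free coordinates of some subcube contained in $\mathcal F$. We have shown that $s(\mathcal F)\ge(p_0n/4)^j$.

The reverse Sauer inequality (see Bollobás and Radcliffe [1995]) states that $s(\mathcal F)\le|\mathcal F|$. For completeness, let $\mathcal F_0,\mathcal F_1$ be the two sections of $\mathcal F$ along one coordinate. By induction on the dimension,

$$s(\mathcal F)\le s(\mathcal F_0\cup\mathcal F_1)+s(\mathcal F_0\cap\mathcal F_1)\le|\mathcal F_0|+|\mathcal F_1|=|\mathcal F|.$$

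Thus $|\mathcal V|\ge(p_0n/4)^j$. ∎

**Proof (Theorem 5)** Put $\varepsilon=1/(16q^2)$, and let $i$ run from 1 to $q+4N$. The states are as follows.

- The states $s_i$ and $s'_i$ are absorbing. Each has one action, of cost $z^i$ and $\tilde z^i$ respectively.
- The state $t_i$ has two actions, leading to $s_i$ and to $s'_i$.
- The state $y$ has $q$ actions. Action $j$ leads to each $t_i$ with $i\le q$, $i\ne j$, with probability $1/q$, and to each of $s_j,s'_j$ with probability $1/(2q)$.
- The state $x$ has two actions, $a$ and $b$. Action $a$ leads with probability $1-\varepsilon$ to a uniformly chosen $t_i$, $i\le q$, and otherwise to a uniformly chosen $s_i$ or $s'_i$, $i>q$. Action $b$ leads with probability $1-\varepsilon$ to $y$, and otherwise to a uniformly chosen $t_i$, $i>q$.

Then $m=O(q^2)$. Write $\Delta_i(w)=\langle z^i-\tilde z^i,w\rangle$. With probability tending to one, the following three statements hold.

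(a) All cost components are at most $\sqrt q$ in absolute value. This follows from a union bound.

(b) The average $\bar\Delta(w)$ of $|\Delta_i(w)|$ over $i>q$ lies in $[1/(8q^2),\,2\sqrt q]$ for all $w\in W$. The upper bound follows from (a). For the lower bound, the least singular value of a standard normal $4N\times N$ matrix is below $\sqrt N-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek [2001]). Taking $t=\sqrt N/2$ gives $\sum_{i>q}|\Delta_i(w)|\ge\sqrt N|w|/2\ge1/2$.

(c) The image of $W$ under $(\Delta_1,\dots,\Delta_q)$ contains the ball of radius $1/2$ about the origin. This image is the convex hull of $N$ independent Gaussian points, each of norm at most $2q$ under (a). Take a $1/(4q)$-net of the unit sphere with at most $(1+8q)^q$ points. In one direction, the probability that all $N$ points have scalar product below 1 is at most $0.8^{N}$. By a union bound, the support function is at least 1 on the net with probability tending to one. It is then at least $1/2$ in every direction.

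Assume (a)–(c). We have $|v^w|\le H\sqrt q$, so each bracket in (3) differs from the expected value of $v^w$ at the next state by at most $2\sqrt q$. Start from $v^w(s_i)=H\langle z^i,w\rangle$ and $v^w(s'_i)=H\langle\tilde z^i,w\rangle$, and use $\min\{\alpha,\alpha'\}=(\alpha+\alpha'-|\alpha-\alpha'|)/2$. It follows that the bracket of $a$ minus the bracket of $b$ is within $10\sqrt q$ of

$$H\Big[\frac\varepsilon2\,\bar\Delta(w)-\frac{1-\varepsilon}{2q}\min_{i\le q}|\Delta_i(w)|\Big]. \tag{14}$$

If $\Delta_i(w)=0$ for some $i\le q$, then (14) is at least $q/256$. For large $q$ such a weight is not in $R(a)$. The signs of $\Delta_1,\dots,\Delta_q$ are therefore constant on each component of $R(a)$.

By (c), every sign pattern occurs at a weight with $|\Delta_i(w)|=1/(2\sqrt q)$ for all $i\le q$. There (14) is at most $-q^{7/2}/8$, so that weight belongs to $R(a)$. Hence $R(a)$ has at least $2^q$ components, and Proposition 2.ii applies. ∎

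**Proof (Corollary 2)** Consider a vertex with $K$ neighbours. In fixed dimension, linear programs and nearest-point problems take linear time (Megiddo [1984]). So Edges Exploration (Clarkson [1994]) and the computation of the pairs (4) take $O((K+1)m)$ operations.

Store the policies in a trie, with their explored neighbours, and store the pending edges in a heap. Since $\log(1+|\mathcal E|)=O(m)$, each update takes $O(m)$ operations. So does a CNS step. The total after Step 0 is

$$O\big(m(|\mathcal E|+1)+(n^3+nm)\,\#\mathrm{DNS}\big).$$

For fixed $\beta$ and $k$, policy iteration performs Step 0 in $O(n)$ iterations (Scherrer [2016]), and hence in $O(n^4)$ operations. As $m\le kn$, Theorems 2 and 3 give the first claim.

For the second claim, the graph is connected, so Theorem 4 with $j=3$ gives $\mathbb E|\mathcal E|\ge\mathbb E|\mathcal V|-1=\Omega(n^3)$. ∎
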